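# A primal-dual line search method over second order cones can need a power of $1/\mu$ Newton steps on a fixed linear problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the Newton steps that the line search algorithm of Yamashita and Yabe needs to reach an approximate barrier KKT point with parameter $\mu$ from a fixed primal-dual feasible interior point. Let $\sigma>0$ be the weight in their potential function. For convex quadratic objectives, linear constraints, exact Hessians and any commutative scaling, we prove the bound $O(\mu^{-2\sigma/(1+2\sigma)})$. For each of the two HKM scalings, we give a regular linear problem in three variables on which almost every feasible start needs $\Theta(\mu^{-2\hat\sigma/(1+2\hat\sigma)})$ steps. Here $\hat\sigma<\sigma$ is an explicit function of $\sigma$ and the line search constants, and it can be arbitrarily close to $\sigma$. Hence our upper bound has the smallest exponent that is valid for all line search constants. The Nesterov–Todd scaling also needs a power of $1/\mu$ steps, from almost every feasible start of a regular linear problem in four variables. On a regular linear program, in contrast, $O(\log(1/\mu))$ steps suffice.

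**Key words.** second order cone, primal-dual interior point method, potential function, Armijo rule, iteration complexity, lower bound

**AMS subject classifications.** 90C25, 90C51, 90C60

## 1 Introduction

This paper studies the cost of an interior point method for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad x\in\mathcal K=\mathcal K^1\times\cdots\times\mathcal K^s, \tag{1}$$

where each $\mathcal K^i$ is a second order cone. Yamashita and Yabe [15] solve (1) by computing approximate barrier KKT (BKKT) points for an arbitrary sequence of parameters $\mu\downarrow0$. For each $\mu$, their Algorithm SOCPLS takes scaled Newton steps and applies Armijo's rule to the merit function $F=F_{BP}+\nu F_P$, where

$$F_{BP}=f(x)+\mu B(x)+\rho\|g(x)\|_1,\qquad F_P=(s+\sigma)\log(t+|t-\mu|)+B(x)+B(z). \tag{2}$$

Here $z$ is the dual cone variable, $t=x^\top z/s$ and $B(x)=-\frac12\sum_i\log\det(x^i)$. Their global convergence theorem allows every weight $\sigma>0$ and gives no rate. We ask how many steps the algorithm needs when $\mu$ is small, and how the answer depends on $\sigma$.

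Path-following methods, which reduce $\mu$ gradually, solve linear problems over second order cones in $O(\log(1/\mu))$ steps; see Tsuchiya [13] and Monteiro and Tsuchiya [9]. For other barrier methods on nonlinear problems, iteration bounds were given by Hinder and Ye [6], Arahata, Okuno and Takeda [3], and Hamad and Hinder [5]. The exponential lower bound of Allamigeon, Benchimol, Gaubert and Joswig [2] uses linear programs of growing size with very large coefficients.

The work closest to ours concerns affine scaling. When $\mu\ll t$, the direction of SOCPLS is nearly the primal-dual affine scaling direction, and $F_P$ is essentially the Tanabe–Todd–Ye potential [12]. Mizuno and Nagasawa [8] and Tunçel [14] combined these two objects in linear programming and obtained polynomial bounds for suitable weights. De Klerk, Roos and Terlaky [4] gave polynomial affine scaling methods for semidefinite programming. Muramatsu and Vanderbei [11] found a $2\times2$ semidefinite program on which affine scaling with the HKM direction can converge to a nonoptimal point, while the Nesterov–Todd (NT) direction always succeeds. Kojima, Shida and Shindoh [7] used a $2\times2$ example to exhibit an obstacle to fast local convergence. Our three-variable examples rest on the same curvature effect as [7, 11]. Here the potential function excludes failure, and we determine the resulting number of steps. Our four-variable example shows that the NT direction is also affected.

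Let $N(\mu)$ be the number of iterations of SOCPLS from a fixed primal-dual feasible interior point. Let $\beta$ be the backtracking factor and $\varepsilon_0$ the Armijo constant, and put

$$\sigma'=(1-\varepsilon_0)\sigma,\qquad \hat\sigma=\frac{\beta\log(1/\beta)}{1-\beta}\,\sigma'. \tag{3}$$

With exact Hessians, we prove the following results.

- If $f$ is convex quadratic and $g$ is affine, then $N(\mu)=O(\sigma^{-2}\mu^{-2\sigma/(1+2\sigma)})$ for every commutative scaling, uniformly for bounded $\sigma$ (Theorem 1).
- On a linear program that is regular, in the sense that its KKT system has a nonsingular Jacobian at a solution, $N(\mu)=O(\log(1/\mu))$ (Theorem 2).
- For each HKM scaling there is a regular linear problem with one three-dimensional cone on which $N(\mu)=\Theta(\mu^{-2\hat\sigma/(1+2\hat\sigma)})$ for almost every feasible start (Theorem 3). From these starts, any common primal-dual step sizes in $(0,1]$ need $\Omega(\log^2(1/\mu))$ steps, and the weight $\sigma=1/\log(1/\mu)$ attains this order (Theorem 4).
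- For the NT scaling there is a regular linear problem with one four-dimensional cone on which $N(\mu)=\Omega(\mu^{-\chi})$ for almost every feasible start, with $\chi>0$ depending on the start. Each $\chi<\beta\sigma'/(1+2\beta\sigma')$ is valid on a nonempty open set of feasible starts (Theorem 5).

All these statements concern one call of SOCPLS, that is, one large reduction of the barrier parameter.

Section 2 recalls the algorithm and derives basic estimates. Section 3 proves the upper bounds, and Section 4 constructs and analyzes the examples. Section 5 states what remains open.

## 2 The line search algorithm and basic Jordan algebra

Components of vectors are written in square brackets. A block $v=(v[0],\bar v)$ has the eigenvalues $v[0]\pm\|\bar v\|$, and $v\succ0$ means that both are positive. With $e=(1,0,\dots,0)^\top$ and $R=\mathrm{diag}(1,-1,\dots,-1)$, we put

$$\det(v)=v^\top Rv,\quad v^{-1}=\frac{Rv}{\det(v)},\quad \mathrm{Arw}(v)=ve^\top+ev^\top-v[0]R,\quad T_v=2vv^\top-\det(v)R,$$

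and $u\circ v=\mathrm{Arw}(u)v$. Powers are defined through the eigenvalues. For $p\succ0$, the matrix $T_p$ maps the cone onto itself, and (see [1])

$$\begin{gathered}T_pe=p^2,\qquad T_p^{-1}=T_{p^{-1}},\qquad T_p^2=T_{p^2},\qquad T_pRT_p=\det(p)^2R,\\ T_{T_pv}=T_pT_vT_p,\qquad (T_pv)^{-1}=T_p^{-1}v^{-1}.\end{gathered}\tag{4}$$

The notation extends blockwise to $\mathcal K$. We also write $\|v\|_x^2=v^\top T_x^{-1}v$.

For $x,z\succ0$, a scaling $p\succ0$ is *commutative* if $\mathrm{Arw}(\tilde x)$ and $\mathrm{Arw}(\tilde z)$ commute, where $\tilde x=T_px$ and $\tilde z=T_p^{-1}z$. The examples named in [15] are the HKM scalings $p=z^{1/2}$ and $p=x^{-1/2}$, and the NT scaling, for which $\tilde x=\tilde z$. For a commutative scaling,

$$W=T_p\,\mathrm{Arw}(\tilde x)^{-1}\mathrm{Arw}(\tilde z)\,T_p$$

is symmetric positive definite. Let $A$ be the Jacobian of $g$. The Newton equations of [15] can be written as

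$$G\Delta x-A^\top(y+\Delta y)-\Delta z=z-\nabla f(x),\qquad A\Delta x=-g(x),\qquad W\Delta x+\Delta z=\mu x^{-1}-z. \tag{5}$$

The residual at $w=(x,y,z)$ is $r(w,\mu)=(\nabla f(x)-A^\top y-z,\ g(x),\ x\circ z-\mu e)$. We call (1) *regular* if the Jacobian of $r(\cdot,0)$ is nonsingular at some KKT point.

**Algorithm SOCPLS** ([15])

**Step 0.** Choose $\mu,\nu,\rho,\sigma,M_c>0$, $\beta,\gamma,\varepsilon_0\in(0,1)$ and $w_0$ with $x_0,z_0\succ0$. Put $k=0$.

**Step 1.** Stop if $\|r(w_k,\mu)\|\le M_c\mu$.

**Step 2.** Choose a commutative scaling and solve (5) at $w_k$.

**Step 3.** Let $\bar\alpha_k=\min\{1,\gamma\alpha_{\max}\}$, where $\alpha_{\max}\le\infty$ is the step from $(x_k,z_k)$ to the boundary of $\mathcal K\times\mathcal K$. Let $\alpha_k$ be the first of the trial steps $\alpha=\bar\alpha_k,\bar\alpha_k\beta,\bar\alpha_k\beta^2,\dots$ with

$$F(x_k+\alpha\Delta x_k,z_k+\alpha\Delta z_k)\le F(x_k,z_k)+\varepsilon_0\alpha\,\Delta F_l. \tag{6}$$

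**Step 4.** Put $w_{k+1}=(x_k+\alpha_k\Delta x_k,\ y_k+\Delta y_k,\ z_k+\alpha_k\Delta z_k)$, increase $k$, and return to Step 1. □

Here $\Delta F_l$ is the first order model of the change in $F$ given in [15, (27)–(29)]. At all iterates considered below, it equals the right derivative of $F$ along the step.

We call $(x,z)$ a *feasible pair* if $x,z\succ0$, $g(x)=0$ and $\nabla f(x)-z\in\operatorname{range}A^\top$. The following assumptions hold throughout.

**Assumptions**

**(B1)** The function $f$ is convex quadratic or linear, $G=\nabla^2f$, and $g$ is affine with $A$ of full row rank.

**(B2)** The starting pair $(x_0,z_0)$ is feasible and independent of $\mu$, and $0<\mu\le\min\{x_0^\top z_0/s,\ 1/2\}$. □

**Remarks** (i) The system (5) has a unique solution, and $(\Delta x,\Delta z)$ does not depend on $y$. All pairs $(x_k,z_k)$ are feasible, so $\rho$ has no influence on the iterates. Moreover $\Delta x^\top\Delta z=\Delta x^\top G\Delta x\ge0$.

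(ii) In the same way, $(x-x_0)^\top(z-z_0)\ge0$ for each feasible pair. Thus $x^\top z_0+x_0^\top z\le s(t+t_0)$, and feasible pairs with bounded $t$ form a bounded set.

(iii) The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the problem, the starting pair and the parameters of Step 0 other than $\mu$. They never depend on $\mu$ or $k$. Up to and including Theorem 1, they depend on $\sigma$ only through an upper bound $\bar\sigma\ge\sigma$. □

Under a commutative scaling, $\tilde x^i$ and $\tilde z^i$ share a Jordan frame. Let $\lambda_1,\lambda_2$ and $\tau_1,\tau_2$ be their eigenvalues in this frame. The numbers $\lambda_1\tau_1,\lambda_2\tau_2$ have sum $2(x^i)^\top z^i$ and product $\det(x^i)\det(z^i)$, so they do not depend on $p$. We list them over all blocks as $\omega_1,\dots,\omega_{2s}$. Their mean is $t$. Let $\omega=\min_j\omega_j$, and define

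$$\kappa=\frac\mu t,\qquad U=t\,(x^{-1})^\top z^{-1}=\frac12\sum_j\frac t{\omega_j},\qquad \eta=\kappa U,$$

$$\Psi=s\log t+B(x)+B(z)=\frac12\sum_j\log\frac t{\omega_j}.$$

Put $\Gamma(v)=v-\log(1+v)\ge0$. Since $\sum_j(\omega_j/t-1)=0$, we have

$$2\Psi=\sum_j\Gamma\Big(\frac{\omega_j}t-1\Big),\qquad 2(U-s)=\sum_j\frac t{\omega_j}\Big(\frac{\omega_j}t-1\Big)^2. \tag{7}$$

The inequality $\log v\le v-1$ and the term of the first sum with $\omega_j=\omega$ give

$$0\le\Psi\le U-s,\qquad \frac t{2\omega}\le U\le\frac{st}{\omega}\le s\exp(1+2\Psi). \tag{8}$$

Let $\xi_1,\dots,\xi_{4s}$ be the eigenvalues of $T_{x^{-1/2}}\Delta x$ and $T_{z^{-1/2}}\Delta z$. A step $\alpha$ stays interior exactly when all $1+\alpha\xi_j$ are positive. It then changes $B(x)+B(z)$ by $-\frac12\sum_j\log(1+\alpha\xi_j)$. We measure the direction by

$$K=\|\Delta x\|_x^2+\|\Delta z\|_z^2+\frac{\Delta x^\top\Delta z}t=\frac12\sum_j\xi_j^2+\frac{\Delta x^\top\Delta z}t .$$

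The first lemma collects the properties of the direction. Part (iii) is an estimate of a type that is standard for the commutative class [10].

**Lemma 1** *Let $(x,z)$ be a feasible pair with $t\ge\mu$.*

(i) *We have $\sum_j\xi_j=2(\eta-s)$. A step $\alpha\in[0,1]$ replaces $t$ by $t-\alpha(t-\mu)+\alpha^2\Delta x^\top\Delta z/s$. In particular, $t_k\ge\mu$ for all $k$.*

(ii) *We have $-\Delta F_l=\Delta x^\top W\Delta x+\Delta x^\top\Delta z+\nu D$, where*

$$D=\frac{(1-\kappa)(2\sigma+s\kappa)}{2-\kappa}+\kappa(U-s).$$

(iii) *With $E=\kappa^2(U-s)+s(1-\kappa)^2$, we have*

$$\Delta x^\top W\Delta x\le tE,\qquad K\le2UE,\qquad \|z-\mu x^{-1}\|_z^2\le2UE.$$

*Proof.* By (4), $Wx=z$ and $Wz^{-1}=x^{-1}$. Taking inner products of the last equation of (5) with $x$ and $z^{-1}$, we get

$$z^\top\Delta x+x^\top\Delta z=s(\mu-t),\qquad (x^{-1})^\top\Delta x+(z^{-1})^\top\Delta z=\eta-s.$$

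This proves (i). The derivative of $F_{BP}$ along the step is $(z-\mu x^{-1})^\top\Delta x=-\Delta x^\top W\Delta x-\Delta x^\top\Delta z$. That of $F_P$ is $-2(s+\sigma)(1-\kappa)/(2-\kappa)-(\eta-s)=-D$. This proves (ii).

In each block, the matrices $\mathrm{Arw}(\tilde x)^{-1}\mathrm{Arw}(\tilde z)$ and $T_{\tilde x}^{-1}$ have common eigenspaces. Their eigenvalues are, respectively,

$$\frac{\tau_1}{\lambda_1},\ \frac{\tau_2}{\lambda_2},\ \frac{\tau_1+\tau_2}{\lambda_1+\lambda_2}\qquad\text{and}\qquad\frac1{\lambda_1^2},\ \frac1{\lambda_2^2},\ \frac1{\lambda_1\lambda_2}.$$

The three ratios are convex combinations of $\lambda_1\tau_1$ and $\lambda_2\tau_2$. Hence (4) gives $v^\top Wv\ge\omega\|v\|_x^2$, and symmetrically $v^\top W^{-1}v\ge\omega\|v\|_z^2$. The squared $W^{-1}$-norm of the last equation of (5) is

$$\Delta x^\top W\Delta x+\Delta z^\top W^{-1}\Delta z+2\Delta x^\top\Delta z=(\mu x^{-1}-z)^\top(\mu z^{-1}-x)=tE.$$

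Since $1\le t/\omega\le2U$, part (iii) follows. □

The next lemma bounds the progress of one line search from below.

**Lemma 2** *If $K>0$ at iteration $k$, then $\alpha_k\ge c\min\{1,K^{-1/2},D/K\}$, and $F$ decreases by at least $c\min\{D,DK^{-1/2},D^2/K\}$.*

*Proof.* Since $|\xi_j|\le\sqrt{2K}$, we have $\bar\alpha_k\ge\min\{1,\gamma(2K)^{-1/2}\}$. Let $\alpha\le\min\{1,(8K)^{-1/2}\}$, so that $\Gamma(\alpha\xi_j)\le\alpha^2\xi_j^2$. By Lemma 1(i) and the concavity of $\log(2t-\mu)$, the change in $F$ is at most

$$\alpha\Delta F_l+\tfrac12\alpha^2\Delta x^\top\Delta z+C\alpha^2K.$$

By Lemma 1(ii), condition (6) holds if, in addition, $\alpha\le2(1-\varepsilon_0)$ and $C\alpha K\le(1-\varepsilon_0)\nu D$. Backtracking loses at most a factor $\beta$, and the accepted step decreases $F$ by at least $\varepsilon_0\nu\alpha_kD$. □

## 3 An upper bound on the number of iterations

Let $F_{BP}^*$ be the infimum of $F_{BP}$ over the primal feasible interior points. We normalize the merit function as

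$$\Phi=(F-F_{BP}^*)/\nu-\sigma\log\mu .$$

**Lemma 3** *At a feasible pair with $t\ge\mu$,*

$$0\le\Phi-\Big\{\Psi+\sigma\log\frac1\kappa+(s+\sigma)\log(2-\kappa)\Big\}\le\frac{\mu\Psi+s(t-\mu)}\nu. \tag{9}$$

*Consequently, for all $k$,*

$$0\le\Phi_k\le\sigma\log(1/\mu)+C,\qquad \Psi_k+\sigma\log t_k\le C. \tag{10}$$

*Proof.* The expression in braces is $F_P-\sigma\log\mu$, so it suffices to bound $F_{BP}(x)-F_{BP}^*$. Let $x'\succ0$ be primal feasible. Convexity gives $f(x')\ge f(x)+z^\top x'-st$. If $\omega_j'$ are the numbers associated with $(x',z)$, then

$$z^\top x'+\mu B(x')+\mu B(z)=\tfrac12\sum_j(\omega_j'-\mu\log\omega_j')\ge s\mu-s\mu\log\mu.$$

Hence $F_{BP}(x)-F_{BP}(x')\le\mu\Psi+s(t-\mu)+s\mu\log\kappa$, which proves (9). The bounds (10) follow from (9) and $\Phi_k\le\Phi_0$. □

We estimate the remaining work from an arbitrary iterate, because Section 4 needs the bound in this form.

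**Lemma 4** *After reaching $w_k$, the algorithm stops within*

$$C\sigma^{-2}\exp\Big(\frac{2\Phi_k}{1+2\sigma}\Big)+C\log\frac1\mu$$

*further iterations.*

*Proof.* Call an iteration *far* if $\kappa\le1/2$ or $U\ge s+1$, and *near* otherwise.

Consider a far iteration. If $\kappa\le1/2$, then $D\ge(\sigma+\eta)/4$. Otherwise $\eta\ge1$ and $D\ge\eta/(s+1)$. Together with Lemma 1(iii), this gives

$$D\ge c\sigma(1+\eta),\qquad K\le2sU(1+\eta). \tag{11}$$

Since $(1+\eta)/U=U^{-1}+\kappa\le2$, Lemma 2 shows that $\Phi$ decreases by at least $c\sigma^2(U^{-1}+\kappa)$. Put $Z=\exp(2\Phi/(1+2\sigma))\ge1$. By (8) and (9),

$$U^{-1}+\kappa\ \ge\ U^{-1/(1+2\sigma)}\kappa^{2\sigma/(1+2\sigma)}\ \ge\ c/Z .$$

Thus a far iteration multiplies $Z$ by at most $\exp(-c\sigma^2/Z)$, and so it reduces $Z$ by at least a constant times $\sigma^2$. As $Z$ never increases, at most $C\sigma^{-2}Z_k$ far iterations remain.

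At a near iteration, $D\ge\frac13\{(1-\kappa)+(U-s)\}$. Lemma 1(iii), (8) and (9) give $K\le C$, $K\le CD$ and $\Phi\le CD$. By Lemma 2, such an iteration multiplies $\Phi$ by at most $1-c$. (If $K=0$, then $z=\mu x^{-1}$ and $\Phi=0$.) In view of (10), for any fixed $c_1>0$ we have $\Phi\le c_1\mu^2$ after $O(\log(1/\mu))$ near iterations.

Finally, suppose that $\Phi_j\le\delta\le1/8$. At both iterates $j$ and $j+1$, (9) gives $1-\kappa\le2\delta$ and $\Psi\le\delta$. Then (7) and (8) give $U-s\le C\delta$, so $UE\le C\delta$. These iterates are bounded by Remark (ii). By Lemma 1(iii), the Euclidean norms of $\Delta x$, $\Delta z$ and $x\circ z-\mu e=\mathrm{Arw}(x)(z-\mu x^{-1})$ are therefore $O(\sqrt\delta)$ there. The first component of $r(w_{j+1},\mu)$ equals $(1-\alpha_j)(\Delta z_j-G\Delta x_j)$. Hence $\|r(w_{j+1},\mu)\|\le C\sqrt\delta$, and the stopping test holds when $\delta=c_1\mu^2$ with $c_1$ small. □

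Lemma 4 with $k=0$ and the first bound of (10) give the following theorem.

**Theorem 1** *Suppose that* (B1) *and* (B2) *hold and that $0<\sigma\le\bar\sigma$. Then, for every choice of commutative scalings,*

$$N(\mu)\le C\,\sigma^{-2}\mu^{-2\sigma/(1+2\sigma)}.\qquad\square$$

From now on the constants may depend on $\sigma$. The next theorem shows that a fixed regular problem over the nonnegative orthant cannot produce a power of $1/\mu$.

**Theorem 2** *Suppose that* (B1) *and* (B2) *hold, $f$ is linear, all cones are one-dimensional, and the problem is regular. Then $N(\mu)=O(\log(1/\mu))$.*

*Proof.* By (10) and the proof of Lemma 4, it suffices to show that every far iteration reduces $\Phi$ by a constant.

Regularity implies that the KKT point is unique and strictly complementary. By Remark (ii), feasible pairs with $t\le t_*$ are close to it if $t_*$ is a small constant. At such a pair, (5) is equivalent to the ordinary Newton system for $r(\cdot,\mu)$, whose matrix has a bounded inverse. Thus $\Delta x$ and $\Delta z$ are bounded, and for each $i$ one of $\Delta x^i/x^i$ and $\Delta z^i/z^i$ is bounded. The sum of these two ratios is $\mu/(x^iz^i)-1$, which lies in $[-1,\eta]$. Hence $K\le C(1+\eta)^2$, and Lemma 2 and (11) give a constant decrease.

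If $t>t_*$, then $U\le C$ by (8) and (10). The decrease $c(U^{-1}+\kappa)$ found in Lemma 4 is again at least a constant. □

## 4 Examples that need many iterations

### 4.1 The problems and their Newton directions

Consider the following problem with one cone in $\mathbf R^4$:

$$\text{minimize }\tfrac12(x[0]-x[1])\quad\text{subject to}\quad x[0]+x[1]=1,\quad x[3]=0,\quad x\in\mathcal K. \tag{P3}$$

Problem (P1) is obtained by deleting the variable $x[3]$ together with its constraint. Problem (P2) is obtained by deleting the variable $x[2]$.

Dual feasibility in (P3) means $z[0]-z[1]=1$ and $z[2]=0$. The feasible pairs are parametrized by

$$a=\det(x)>0,\qquad b=\det(z)>0,\qquad\theta=x[2],\qquad\phi=z[3],$$

where we put $\phi=0$ in (P1) and $\theta=0$ in (P2). Indeed, $x[0]-x[1]=a+\theta^2$ and $z[0]+z[1]=b+\phi^2$. It follows that

$$2t=a+b+\theta^2+\phi^2,\qquad U=\exp(2\Psi)=\frac{t^2}{ab},\qquad\eta=\frac{\mu t}{ab}. \tag{12}$$

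The BKKT point is given by $a=b=\mu$ and $\theta=\phi=0$.

The solution is $x^*=(\frac12,\frac12,0,0)^\top$, $z^*=(\frac12,-\frac12,0,0)^\top$. There, the derivative of $x\circ z$ along the feasible directions $(v_1,-v_1,v_2,0)$ for $x$ and $(v_3,v_3,0,v_4)$ for $z$ is $(v_1+v_3,\ v_3-v_1,\ v_2/2,\ v_4/2)$. It vanishes only if all $v_j$ do, so all three problems are regular.

A dot denotes the derivative along the Newton direction at $\alpha=0$, and the subscript $+$ denotes the value after a step $\alpha$. The variables $\theta$, $\phi$ and $t$ are affine in $\alpha$, while

$$a_+=a+\alpha\dot a-\alpha^2\dot\theta^2,\qquad b_+=b+\alpha\dot b-\alpha^2\dot\phi^2. \tag{13}$$

Since $a_+/a=(1+\alpha\xi_1)(1+\alpha\xi_2)$ and $b_+/b=(1+\alpha\xi_3)(1+\alpha\xi_4)$, we obtain

$$\frac{\dot a}a+\frac{\dot b}b=2(\eta-1),\qquad K=\frac12\Big(\frac{\dot a}a\Big)^2+\frac12\Big(\frac{\dot b}b\Big)^2+\frac{\dot\theta^2}a+\frac{\dot\phi^2}b. \tag{14}$$

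The following lemma gives the directions in closed form.

**Lemma 5** (i) *For* (P1) *with $p=z^{1/2}$,*

$$\dot b=\mu-b,\qquad\dot\theta=-\frac\theta2\Big(1+\frac\mu b\Big).$$

*For* (P2) *with $p=x^{-1/2}$, the same formulas hold with $(a,\phi)$ in place of $(b,\theta)$.*

(ii) *For* (P3) *with the NT scaling, put*

$$\Sigma=(\sqrt a+\sqrt b)^2,\qquad u=\frac{\sqrt a-\sqrt b}{\sqrt a+\sqrt b},\qquad h=1+\frac\mu{\sqrt{ab}},$$

$$d_0=\frac{h(\theta^2-\phi^2)}\Sigma,\qquad d=d_0-(\eta+h-1)u.$$

*Then*

$$\dot\theta=-\frac{1+u}2h\theta,\qquad\dot\phi=-\frac{1-u}2h\phi,\qquad\frac{\dot a}a=\eta-1+d,\qquad\frac{\dot b}b=\eta-1-d.$$

*Proof.* (i) Here $\tilde z=e$, and (4) gives

$$W^{-1}=T_p^{-1}\mathrm{Arw}(\tilde x)T_p^{-1}=x(z^{-1})^\top+z^{-1}x^\top-(t/b)R.$$

Dual feasibility gives $\Delta z=\frac12\dot b\,(1,1,0)^\top$. The equation $\Delta x+W^{-1}\Delta z=\mu z^{-1}-x$ thus becomes

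$$\Delta x+\frac{\dot b}{2b}x+\frac{\dot b}2z^{-1}-\frac{t\dot b}{2b}(1,-1,0)^\top=\mu z^{-1}-x.$$

The sum of components $0$ and $1$ gives $\dot b=\mu-b$, and component $2$ gives $\dot\theta$. For (P2), exchange the roles of $x$ and $z$ and reverse the sign of component $1$.

(ii) Here $W=T_{p^2}$ and $Wx=z$. Hence $\zeta:=\det(p^2)=\sqrt{b/a}$, and $p^2$ is a multiple of $z+\zeta Rx$. For some scalar $\pi$, the last equation of (5) therefore reads

$$\Delta z-\zeta R\Delta x=(\mu/a)Rx-z-\pi(z+\zeta Rx).$$

The functional $v\mapsto v[0]-v[1]$ vanishes on the left side and equals $1$ on $Rx$ and on $z$. This determines $\pi$, and we get

$$\Delta z-\zeta R\Delta x=\frac{\zeta h}{1+\zeta}(Rx-z),\qquad\text{where }\frac\zeta{1+\zeta}=\frac{1-u}2.$$

Components $2$ and $3$ give $\dot\theta$ and $\dot\phi$. The sum of components $0$ and $1$ then gives

$$\dot b-\zeta\dot a=\tfrac12(1-u)h\,(a-b-\theta^2+\phi^2).$$

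We solve this equation together with the first equation of (14), using $a-b=u\Sigma$, $b+\zeta a=\frac12(1-u)\Sigma$ and $b-\zeta a=-\frac12(1-u)u\Sigma$. The stated values of $\dot a$ and $\dot b$ result. □

### 4.2 The step size

On these problems the stopping test requires $t\le(1+M_c)\mu$. Since $\eta\ge\kappa$,

$$\text{the algorithm does not stop while }\eta<1/(1+M_c). \tag{15}$$

We therefore study the line search for small $\eta$.

**Lemma 6** *Consider an iteration on* (P1), (P2) *or* (P3) *with $\eta\le1/2$.*

(i) *The accepted step satisfies $\alpha K\asymp1$ and $\Psi_+-\Psi\le C\alpha$.*

(ii) *Suppose that $K^{-1/2}+t+\eta\le\delta\le\delta_0$. Then a trial step passes (6) if $\alpha K\le2\sigma'(1-C\delta)$, and it fails if $\alpha K\ge2\sigma'(1+C\delta)$. The first trial step fails. The accepted step satisfies $\alpha K\ge2\beta\sigma'(1-C\delta)$ and*

$$\log(t/t_+)=\alpha(1+O(\delta)),\qquad\Psi_+-\Psi=\tfrac12\alpha^2K(1+O(\delta)).$$

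*The number $\delta_0>0$ and the constants in* (ii) *depend only on $\nu,\sigma,\beta,\gamma,\varepsilon_0$.*

*Proof.* Put $\Lambda=\frac12\sum_{j=1}^4\Gamma(\alpha\xi_j)$, and let $\Lambda_x$ be the part of this sum with $j=1,2$. Condition (6) is exactly

$$\Lambda+\frac\mu\nu\Lambda_x-(1+\sigma)\,\Gamma\Big(-\alpha\frac{2-2\kappa}{2-\kappa}\Big)\le(1-\varepsilon_0)\,\alpha\Big(D+\frac{\Delta x^\top W\Delta x}\nu\Big), \tag{16}$$

and we have

$$\Psi_+-\Psi=\Lambda-\Gamma(-\alpha(1-\kappa))-\alpha(\eta-\kappa). \tag{17}$$

By Lemma 1, $D=\sigma+O(\eta)$, $D\ge\sigma/2$ and $0\le\Delta x^\top W\Delta x\le t\le t_0$. Also $\sum_j\xi_j\le-1$, so $K\ge1/8$. Every trial step has $\alpha\xi_j\ge-\gamma$ for all $j$, and hence $\alpha\xi_j\le3$. It follows that $\Lambda\asymp\alpha^2K$ and $\alpha^2K\le18$.

(i) Lemma 2 gives $\alpha K\ge c$. If $\alpha>1/2$, then $\alpha K\le36$. If $\alpha\le1/2$, the negative term in (16) is $O(\alpha^2)$, and (16) gives $\alpha K\le C$. By (17), $\Psi_+-\Psi\le\Lambda\le C\alpha$.

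(ii) Every trial step is now $O(\delta)$, and $\alpha^2=O(\delta^2\Lambda)$ and $\mu\le\delta$. So (16) takes the form

$$(1+O(\delta))\Lambda\le\sigma'\alpha(1+O(\delta)).$$

This fails when $\alpha K$ exceeds a sufficiently large constant. Below that constant, $\alpha\xi_j=O(\delta)$ and $\Lambda=\frac12\alpha^2K(1+O(\delta))$, which gives the two thresholds. The first trial has $\bar\alpha K\ge c\sqrt K\ge c/\delta$, so it fails. The accepted step is therefore $\beta$ times a rejected one. The remaining formulas follow from $t_+/t=1-\alpha(1-\kappa)$ and (17). □

### 4.3 The HKM scalings

We write the proofs for (P1). Those for (P2) follow by exchanging $(a,\theta)$ and $(b,\phi)$, since the statements of Lemmas 3, 4 and 6 apply to both problems.

The next lemma does not involve the merit function. It shows that $\theta^2$ remains comparable to the duality gap.

**Lemma 7** *Consider* (P1) *with $p=z^{1/2}$, $\theta_0\ne0$ and $2\mu\le b_0$. Let $\alpha_k\in(0,1]$ be any step sizes that keep the iterates interior. Then $b_k$ is nonincreasing and $b_k\asymp t_k$. Whenever $b_k\ge2\mu$,*

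$$\theta_k^2\asymp t_k,\qquad b_{k+1}\ge cb_k,\qquad\sum_{j<k}\log^2(b_j/b_{j+1})\le C.$$

*Proof.* With $\pi_k=\prod_{j<k}(1-\alpha_j)$, we have $b_k=\pi_kb_0+(1-\pi_k)\mu$ and $t_k=\pi_kt_0+(1-\pi_k)\mu$. This proves the first assertion.

Let $I=|\theta|\sqrt b/(b-\mu)$. Consider a step with $b_+>\mu$, so that $\alpha<1$, and put $v=b_+/b\in[1-\alpha,1]$. Lemma 5(i) gives $\theta_+/\theta=1-\alpha+(1-v)/2$. Hence

$$\frac{I_+}I=\sqrt v\,\Big(1+\frac{1-v}{2(1-\alpha)}\Big)\ge\frac{1+v}{2\sqrt v}=\cosh\big(\tfrac12\log v\big).$$

For $b\ge2\mu$ we have $|\theta|/\sqrt b\le I\le2|\theta|/\sqrt b\le C$, because $\theta^2\le2t$. Thus $I_k\ge I_0$ gives $\theta_k^2\ge cb_k$. The bound $I_k\le C$ gives $\sum_{j<k}\log\cosh(\frac12\log v_j)\le C$. Each $|\log v_j|$ is then bounded, and the bound on the sum of squares follows.

Finally, $b_k\ge2\mu$ implies $|\theta_{k+1}|\ge|\theta_k|/4$. Therefore $b_{k+1}\asymp t_{k+1}\ge\theta_k^2/32\ge cb_k$. □

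We now determine the exact order of the iteration count.

**Theorem 3** *Apply Algorithm SOCPLS to* (P1) *with $p=z^{1/2}$ from a feasible pair with $\theta_0\neq0$, or to* (P2) *with $p=x^{-1/2}$ from a feasible pair with $\phi_0\ne0$. Then, for all fixed values of the other parameters and all sufficiently small $\mu$,*

$$N(\mu)\asymp\mu^{-2\hat\sigma/(1+2\hat\sigma)},$$

*where $\hat\sigma$ is given by* (3).

*Proof.* Put $q=\theta^2/(4a)$, and suppose that $\eta\le1/4$. By (12), $\mu/b\le2\eta$, so Lemma 7 applies. Lemma 5(i) and (14) show that $\dot a/a$ and $\dot b/b$ equal $-1+O(\eta)$. We conclude that

$$q\ge c,\qquad q\le K=q(1+O(\eta))+O(1),\qquad q=\frac{\theta^2b}{4t^2}\exp(2\Psi)\asymp\exp(2\Psi). \tag{18}$$

*(a) The initial iterations.* A step reduces $a$ and $b$ by no more than the factor $(1-\gamma)^2$. For each fixed $k$, the numbers $a_k$ and $b_k$ thus stay away from zero as $\mu\to0$, and $\eta_k\to0$. By (13),

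$$q_{k+1}=q_k\frac{(1-\alpha_k/2)^2}{1-\alpha_k-\alpha_k^2q_k}+o(1)\ \ge\ q_k+(\alpha_kq_k)^2+o(1).$$

Lemma 6(i) and (18) give $\alpha_kq_k\ge c$, with $c$ independent of $k$. Also $t\le Cq^{-1/(2\sigma)}$ by (10) and (18).

Fix a sufficiently small constant $\delta_1>0$. It follows that there is an index $k_0$, independent of $\mu$, such that for all small $\mu$

$$q_{k_0}^{-1/2}\le\delta_1,\qquad t_{k_0}\le\delta_1,\qquad\eta_k\le\delta_1\quad(k\le k_0).$$

Moreover $q_{k_0}\asymp1$ and $t_{k_0}\asymp1$.

*(b) The slow iterations.* Let $k_1$ be the first index with $\eta_{k_1}>\delta_1$. By Theorem 1 and (15), it exists and $k_1\le N(\mu)$. Put $\ell=\log q$ and $\delta=q^{-1/2}+t+\eta$.

Suppose that $\delta\le3\delta_1$. Then Lemma 6 applies, $K=q(1+O(\delta))$ and $\alpha q\asymp1$. Each of $\log t$, $\log b$ and $\log\theta^2$ changes by $-\alpha(1+O(\delta))$. The last formula of (18) and the identity $\eta=\mu\exp(2\Psi)/t$ give

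$$\ell_+-\ell=\alpha^2q(1+O(\delta))\asymp\alpha,\qquad\log\frac t{t_+}=\frac{\ell_+-\ell}{\alpha q}(1+O(\delta)),\qquad\log\frac{\eta_+}\eta\asymp\alpha. \tag{19}$$

In particular, $q$ increases and $t$ decreases. By induction, $\delta\le3\delta_1$ and (19) hold for $k_0\le k<k_1$. In this range we also have

$$q_{k+1}-q_k\asymp(\alpha_kq_k)^2\asymp1. \tag{20}$$

*(c) The average effect of backtracking.* The numbers $\xi_1+\xi_2$, $\xi_3$ and $\xi_4$ are bounded, so $\xi_1$ and $\xi_2$ equal $\pm\sqrt K+O(1)$. Hence $\bar\alpha=\gamma q^{-1/2}(1+O(\delta))$, and the trial values of $\alpha q$ are

$$\gamma\beta^j\exp(\ell/2)(1+O(\delta)),\qquad j=0,1,\dots.$$

Let $S(\ell)$ be the unique number of the form $\gamma\beta^j\exp(\ell/2)$, $j\in\mathbf Z$, in the interval $(2\beta\sigma',2\sigma']$. The function $S$ has period $2\log(1/\beta)$ and one jump per period. The mean of $1/S$ over a period is

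$$\frac1{2\log(1/\beta)}\int_0^{2\log(1/\beta)}\frac{\exp(v/2)}{2\sigma'}\,dv=\frac1{2\hat\sigma}.$$

By Lemma 6(ii), $\alpha q=S(\ell)(1+O(\delta))$ unless $\ell$ is within $O(\delta)$ of a jump. In the exceptional case we still have $\alpha q\asymp1$.

Divide $[\ell_{k_0},\ell_{k_1}]$ into full periods and one remainder. By (19), $\delta$ varies by a bounded factor within a period, and the points $\ell_k$ have spacing $O(\delta)$. The sum of $\log(t_k/t_{k+1})$ over a full period is therefore a Riemann sum for $\int d\ell/S$ with total error $O(\delta)$. The remainder contributes $O(1)$.

By (19), $q^{-1/2}$ and $t$ decrease geometrically from period to period, while $\eta$ increases geometrically. All three are at most $\delta_1$, so the errors have a bounded sum. We obtain

$$\log\frac{t_{k_0}}{t_{k_1}}=\frac{\ell_{k_1}-\ell_{k_0}}{2\hat\sigma}+O(1),\qquad\text{and hence}\qquad t_{k_1}\asymp q_{k_1}^{-1/(2\hat\sigma)}.$$

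*(d) The count.* By (19), $\delta_1<\eta_{k_1}\le2\delta_1$. Then (18) gives $\mu q_{k_1}/t_{k_1}\asymp1$, so

$$q_{k_1}\asymp\mu^{-2\hat\sigma/(1+2\hat\sigma)}.$$

By (20), $k_1\asymp q_{k_1}$, which proves the lower bound.

At the index $k_1$, both $\exp(2\Psi)$ and $1/\kappa$ are of order $q_{k_1}$. Hence (9) gives $\Phi_{k_1}=(\frac12+\sigma)\log q_{k_1}+O(1)$. By Lemma 4, only $O(q_{k_1})$ iterations remain. □

Since $\hat\sigma\to\sigma$ as $\beta\uparrow1$ and $\varepsilon_0\downarrow0$, no exponent smaller than that of Theorem 1 is valid for all line search constants. For $\sigma=1$, $\beta=1/2$ and $\varepsilon_0=10^{-4}$, the exponent in Theorem 3 is about $0.58$.

The next theorem shows how much can be gained by tuning $\sigma$ or by replacing the merit function.

**Theorem 4** *Consider the problems, scalings and starting pairs of Theorem 3. If Step 3 is replaced by any rule that chooses $\alpha_k\in(0,1]$ and keeps the iterates interior, then at least $c\log^2(1/\mu)$ iterations are needed for small $\mu$, with $c$ independent of the rule. Algorithm SOCPLS with $\sigma=1/\log(1/\mu)$ needs $O(\log^2(1/\mu))$ iterations.*

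*Proof.* Since $b<2t$, the iteration cannot stop while $b\ge2(1+M_c)\mu$. If it stops at all, let $k$ be the last index with this property. Lemma 7 gives $b_k\le Cb_{k+1}\le C\mu$. By the same lemma and the Cauchy–Schwarz inequality, $\log(b_0/b_k)\le\sqrt{Ck}$. This proves the lower bound. The upper bound is Theorem 1 with $\bar\sigma=1/\log2$. □

### 4.4 The Nesterov–Todd scaling

By Lemma 5(ii), the NT direction reduces $\theta$ quickly when $a\gg b$, and it reduces $\phi$ quickly when $b\gg a$. In (P3) both variables must be reduced. The following proof shows that this is expensive however the ratio $a/b$ evolves.

**Theorem 5** *Apply Algorithm SOCPLS to* (P3) *with the NT scaling, and fix all parameters other than $\mu$.*

(i) *For every feasible starting pair with $\theta_0\phi_0\ne0$, there exist $\chi,c>0$ such that $N(\mu)\ge c\mu^{-\chi}$ for all sufficiently small $\mu$.*

(ii) *For every positive $\chi<\beta\sigma'/(1+2\beta\sigma')$, there is a nonempty relatively open set of feasible starting pairs for which* (i) *holds with this $\chi$.*

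*Proof.* We use the notation of Lemma 5(ii), and put

$$J=\frac{|\theta\phi|}t<1,\qquad J_*=J_0^2,\qquad q=\frac{h^2(\theta^2+\phi^2)}\Sigma.$$

By (12), $0\le h-1\le\eta$, so $|d-d_0|\le2\eta$. By (14), $K=(1-\eta)^2+d^2+q$. Since $\theta^2+\phi^2\ge2tJ$ and $\Sigma\le2(a+b)\le4t(1-J)$, we have

$$K\ge q\ge\frac J{2(1-J)}. \tag{21}$$

*(a) One step.* Consider an iterate with $J\ge J_*$ and $\eta\le\eta_*$. The constant $\eta_*<\min\{J_*/64,\,1/(1+M_c)\}$ will be chosen small, and the constants in parts (a) and (b) do not depend on it. By (13), $a_+/a=X+Y$ and $b_+/b=X-Y$, where

$$X=1-\alpha+\alpha\eta-\tfrac12\alpha^2q,\qquad Y=\alpha d-\tfrac12\alpha^2hd_0=\alpha\big(1-\tfrac12\alpha h\big)d+O(\alpha\eta).$$

We have $X>0$ and $q\ge J_*/2$. Treating the cases $\alpha<1/2$ and $\alpha\ge1/2$ separately, we find

$$1-\alpha h\ge1-\alpha-\alpha\eta\ge J_*/32. \tag{22}$$

Next, $X^2\le(1-\alpha+\alpha\eta)X$ and $Y^2\ge\alpha^2d^2/8-C\alpha^2\eta^2$. Hence

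$$\exp(-2(\Psi_+-\Psi))=\frac{X^2-Y^2}{(1-\alpha+\alpha\kappa)^2}\le1+C\alpha\eta-c\alpha^2(q+d^2).$$

Here $q+d^2\ge cK$, and $\alpha K\asymp1$ by Lemma 6(i). For small $\eta_*$, this inequality, Lemma 6(i) and (22) give

$$\Psi_+-\Psi\asymp\alpha\asymp\log(t/t_+). \tag{23}$$

Lemma 5(ii) and (22) also give

$$\frac{J_+}J=\frac{1-\alpha h+\frac14\alpha^2h^2(1-u^2)}{1-\alpha+\alpha\kappa}\ge\frac{1-\alpha-\alpha\eta}{1-\alpha+\alpha\eta}\ge\exp(-C\alpha\eta). \tag{24}$$

*(b) The bound on $J$ persists.* Let $\mu$ be so small that $\eta_0\le\eta_*$, and let $k_1$ be the first index with $\eta_{k_1}>\eta_*$. As before, $k_1\le N(\mu)$.

Suppose that $k<k_1$ and $J_j\ge J_*$ for all $j\le k$. For these $j$, (23) gives $\eta_{j+1}/\eta_j\ge t_j/t_{j+1}\ge1+\alpha_j/2$. Therefore

$$\sum_{j\le k}\alpha_j\eta_j\le2(\eta_k-\eta_0)+\eta_k\le3\eta_*.$$

By (24), $J_{k+1}\ge J_0\exp(-3C\eta_*)$, which is at least $J_*$ if $\eta_*$ is small. We fix such an $\eta_*$. By induction, $J_k\ge J_*$ for all $k\le k_1$.

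*(c) The growth of $\Psi$.* By (23), there is a constant $\sigma_1>0$ with

$$\Psi_{k+1}-\Psi_k\ge\sigma_1\log(t_k/t_{k+1})\qquad(k<k_1). \tag{25}$$

Thus $\log(1/t_{k_1})\le\Psi_{k_1}/\sigma_1+C$. Since $\mu\exp(2\Psi_{k_1})/t_{k_1}>\eta_*$, we obtain

$$\exp(\Psi_{k_1})\ge c\,\mu^{-\sigma_1/(1+2\sigma_1)}. \tag{26}$$

*(d) The count.* Put $\lambda=\log|\theta/\phi|$. For $k\le k_1$,

$$|\lambda|\le|\sinh\lambda|=\frac{|\theta^2-\phi^2|}{2tJ}\le\frac1{J_*}. \tag{27}$$

We claim that every step with $k<k_1$ satisfies

$$\alpha\le\lambda u-\lambda_+u_++C\exp(-\Psi). \tag{28}$$

By Lemma 5(ii), (22) and the mean value theorem, $\lambda_+-\lambda=-\alpha uv$ for some $v\in[1,C]$. Hence

$$\alpha u^2\le-u(\lambda_+-\lambda)=\lambda u-\lambda_+u_++\lambda_+(u_+-u). \tag{29}$$

We have $1-u^2=4t\exp(-\Psi)/\Sigma$, $q\ge2J_*t/\Sigma$ and $|d_0|\le C\sqrt K$. Together with (27) and $\alpha K\le C$, these give

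$$\alpha(1-u^2)\le C\exp(-\Psi),\qquad|\lambda|(1-u^2)\le C\sqrt K\exp(-\Psi). \tag{30}$$

Both numbers $X\pm Y$ lie in $[(1-\gamma)^2,2]$. Thus $\log(a/b)$ changes by at most $C|Y|$, which is bounded. Since $u=\tanh(\frac14\log(a/b))$, it follows that

$$|u_+-u|\le C(1-u^2)|Y|\le C(1-u^2)\alpha\sqrt K.$$

Using $|\lambda_+|\le|\lambda|+C\alpha$, (30) and $K\ge1/8$, we get

$$|\lambda_+(u_+-u)|\le C\alpha K\exp(-\Psi)\le C\exp(-\Psi).$$

Adding the first inequality of (30) to (29) now proves (28).

By (23) and (26), $\sum_{k<k_1}\alpha_k\to\infty$ as $\mu\to0$. For small $\mu$ we can therefore choose $j$ with

$$2/J_*+1\le\sum_{k=j}^{k_1-1}\alpha_k\le2/J_*+2.$$

On this range, (23) gives $\Psi_k\ge\Psi_{k_1}-C$. We sum (28) over the range and use $|\lambda u|\le1/J_*$. The result is $1\le C(k_1-j)\exp(-\Psi_{k_1})$. By (26),

$$N(\mu)\ge k_1\ge c\,\mu^{-\sigma_1/(1+2\sigma_1)}.$$

This proves (i).

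*(e) The exponent.* Given $\chi$ as in (ii), define $\sigma_1<\beta\sigma'$ by $\chi=\sigma_1/(1+2\sigma_1)$. By Lemma 6(ii), there is $\delta>0$, independent of the start, such that (25) holds with this $\sigma_1$ whenever $K^{-1/2}+t+\eta\le\delta$. Consider the feasible starts with

$$t_0<\delta/3,\qquad 2(1-J_0^2)<(\delta/3)^2J_0^2.$$

This set is open. It is nonempty, since we may take $\theta_0=\phi_0$ small and $a_0,b_0$ much smaller than $\theta_0^2$. If we also require $\eta_*\le\delta/3$, then (21) and part (b) give $K_k^{-1/2}+t_k+\eta_k\le\delta$ for all $k<k_1$. Parts (c) and (d) then prove (ii). □

## 5 Concluding Remarks

The global convergence theorem for Algorithm SOCPLS cannot be strengthened to a bound polynomial in $\log(1/\mu)$ for any fixed parameters and any of the three scalings named in [15]. The obstruction already occurs on fixed regular linear problems with one cone. Over convex quadratic problems with linear constraints, feasible starts and all commutative scalings, $2\sigma/(1+2\sigma)$ is the smallest exponent that is valid for all line search constants.

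The starting pairs in Theorems 3 and 5(i) may be arbitrarily close to the central path, so they may be approximate BKKT points for an earlier barrier parameter. Our lower bounds thus measure the cost of one large reduction of $\mu$. They do not apply to an outer iteration that reduces $\mu$ by a bounded factor each time.

Two gaps remain. For fixed $\beta$ and $\varepsilon_0$, we know the exact order on (P1) and (P2), but another problem might have an exponent between those of Theorems 3 and 1. For the NT scaling, our lower exponent approaches only one half of the upper one, and we do not know the worst case.
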